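# The Exponent of Properly Learning Read-Once Formulas over a Finite Basis, up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Bshouty, Hancock, and Hellerstein identify read-once formulas over gates of fan-in at most $k$ with $O(n^{k+2})$ membership and equivalence queries, and ask whether $k$ can be removed from the exponent [BHH95]. We determine how far the exponent can be lowered, for every finite basis and to within an additive constant. Let $s$ be the largest number of inputs of a consensus (all-equal) function that arises, up to negations, as a projection of a gate. When hypotheses must be read-once formulas over the basis, $\Omega(n^{s-1})$ queries are necessary (for $s\ge3$) and $2^{O(k)}n^{s+5}$ are sufficient.

We then allow arbitrary circuits as hypotheses, and assume that factoring Blum integers, inverting RSA, or testing quadratic residues is intractable. Every finite basis with $s\ge3$ can be extended by one gate, without changing $s$, so that no polynomial time learner succeeds with $O(n^{s-1-\delta})$ membership queries for any $\delta>0$. For the basis of all gates of fan-in $k$, the corresponding lower bound is $n^{(3/8-o(1))k}$ as $k\to\infty$.

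## 1 Introduction

Read-once formulas over $\{\mathrm{AND},\mathrm{OR},\mathrm{NOT}\}$ can be identified in polynomial time with membership and equivalence queries [AHK93], and so can those over threshold gates [BHHK94]. Bshouty, Hancock, and Hellerstein [BHH95] extend these results in two directions. For arbitrary symmetric gates they use $O(n^6)$ queries. For arbitrary gates of fan-in at most $k$ they use $O(n^{k+2})$ queries, and they ask whether time polynomial in $n$ and $2^k$ is possible. To our knowledge, no better upper bound has since been published for a general finite basis.

Some obstacles are known. A checking test for a read-once function over the fan-in $k$ basis may need $\Theta(n^k)$ assignments [C12], although this does not constrain a learner with equivalence queries. Closer to our subject, Chistikov, Fedorova, and Voronenko [CFV14] study $\{\mathrm{AND},\mathrm{OR},\mathrm{NOT}\}$ together with the $s$-input *consensus* function, which tests whether all its inputs are equal. They show that a certificate of non-membership for this class can require $\Omega(n^{s-1})$ assignments. This is also a query lower bound for *proper* learners, whose hypotheses belong to the target class [HPRW96].

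We show that, up to an additive constant in the exponent, consensus is the only obstacle. The *consensus number* $s$ of a basis is the size of the largest consensus function that can be obtained from one of its gates by fixing inputs, ignoring negations. For every finite basis with $s\ge3$, the number of queries needed for proper identification lies between $\Omega(n^{s-1})$ and $2^{O(k)}n^{s+5}$. The upper bound also holds for $s\le2$. Fan-in therefore affects the exponent only through $s$. For example, gates that are polynomials of degree $d$ over $GF(2)$ have $s\le d+1$, however many inputs they take. Without the read-once restriction, the learnable bases were classified by Dalmau [D99] (see also [tC26]).

The lower bound just stated is a short extension of [CFV14], using the AND of consensus gates from [BHH95, Section 6]. The main work is to show that no other feature of a gate can force a much larger exponent. Like [BHH95], we walk justifying assignments toward each other. Such a walk may have to flip almost all the inputs of a gate at once, even when $s$ is small. We locate those inputs by probing with sets of at most $s+1$ variables.

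A proper lower bound leaves open the possibility that richer hypotheses help, and sometimes they do: the formulas just mentioned have symmetric gates. We give two lower bounds that hold for arbitrary hypotheses and for every polynomial running time. They use the same cryptographic assumptions as the read-twice result of [BHH95]. The first shows that, for each $s\ge3$, some basis of consensus number $s$ requires essentially $n^{s-1}$ membership queries. The second shows that the full fan-in $k$ basis requires $n^{(3/8-o(1))k}$. Under these assumptions, then, time polynomial in $n$ and $2^k$ is impossible with any hypotheses.

Both reductions use consensus gates to compare copies of a variable, as in [BHH95, Lemma 40]. In a read-once formula, however, a copy that is compared cannot also be used. We therefore hide the useful copies among many compared ones, and make the computation fail whenever a few of them are altered. Replicating subformulas level by level goes back to von Neumann [vN56], though our gates propagate errors instead of correcting them.

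Section 2 contains definitions and basic facts. Sections 3 and 4 prove the lower and upper bounds for proper learning. Section 5 treats arbitrary hypotheses.

## 2 Definitions and Preliminaries

### 2.1 Formulas and assignments

Throughout, $B$ is a finite set of boolean functions and $k\ge2$ bounds their fan-in. We write $B_k$ for the set of all functions of at most $k$ inputs. The class $\mathrm{ROF}(B)$ consists of the formulas over $B$ whose leaves hold constants or distinct variables. It is closed under *projection* (fixing variables) and under composition on disjoint sets of variables. The target has $n$ variables, not all of which need occur in it.

For an assignment $a$ and a set $W$ of variables, $a\oplus W$ is $a$ with the variables of $W$ flipped. We omit the braces from singletons. The set of variables on which $a$ and $b$ disagree is $\mathrm{diff}(a,b)$. An assignment $a$ is *justifying* for $x$ in $f$ if $f(a)\ne f(a\oplus x)$.

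We write $X_v$ for the set of variables below a node $v$, and lca for lowest common ancestor. Under a given assignment, a gate *passes* one of its inputs if changing that input alone changes the gate's output. Otherwise it *blocks* that input. Thus $a$ is justifying for a variable $x$ of the formula exactly when every gate above $x$ passes the input coming from $x$.

### 2.2 The consensus number

Let $\mathrm{CONS}_m$ be the function of $m$ inputs that is 1 exactly when they are all equal. A *consensus projection* is a projection on $m\ge2$ variables that takes some value on two complementary assignments and nowhere else. The *consensus number* $s(g)$ is the largest $m$ for which $g$ has such a projection, or 1 if it has none. We let $s(B)$ be the maximum of $s(g)$ over $g\in B$.

**Lemma 1** *Let $s\ge1$. Then $s(g)\le s$ if and only if, for all $a\ne b$ with $g(a)=g(b)$, there is a nonempty $W\subseteq\mathrm{diff}(a,b)$ with $|W|\le s$ and $g(a\oplus W)=g(a)$.*

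**Proof:** Take a minimal nonempty $W\subseteq\mathrm{diff}(a,b)$ with $g(a\oplus W)=g(a)$. If $|W|\ge2$, fixing the other variables as in $a$ gives a consensus projection, so $|W|\le s(g)$. Conversely, the two special assignments of a consensus projection on more than $s$ variables violate the condition. □

We call such a set $W$ a *move* from $a$ toward $b$.

**Lemma 2** *Let $s=s(B)$. Every function in $\mathrm{ROF}(B)$ has consensus number at most $s$. If $s\ge3$, then $\mathrm{ROF}(B)$ contains NOT, AND, and $\mathrm{CONS}_s$.*

**Proof:** We verify the condition of Lemma 1 by induction. Leaves and irrelevant variables are trivial. Let $f=g(f_1,\dots,f_m)$, and let $a\ne b$ with $f(a)=f(b)$.

If some $f_i$ contains a variable of $\mathrm{diff}(a,b)$ and $f_i(a)=f_i(b)$, a move for $f_i$ is a move for $f$. If a variable of $\mathrm{diff}(a,b)$ can be flipped in $a$ without changing its $f_i$, it forms a move by itself. Otherwise the inputs of $g$ differ exactly at those $f_i$ that meet $\mathrm{diff}(a,b)$, and each of them can be switched by one such variable. A move for $g$ then gives a move for $f$ of the same size.

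For the second claim, take a consensus projection on $s$ variables. Fixing all but one variable according to each of its two special assignments gives the two literals of that variable. So we have NOT, and hence $\mathrm{CONS}_s$. Fixing all but two inputs of $\mathrm{CONS}_s$ to 1 gives AND. □

### 2.3 Learning models

We use exact identification with membership and equivalence queries [A88]. A learner is *proper* if all its hypotheses, including its output, belong to the target class.

A *predictor* is given an accuracy $\varepsilon$, membership queries, and labeled examples from an arbitrary distribution. It then receives a fresh example from that distribution. Without further queries, it must guess the label with error probability at most $\varepsilon$. We say that it makes $O(n^c)$ membership queries if it makes at most $n^c\,\mathrm{poly}(1/\varepsilon)$.

Equivalence queries can be simulated by sampling [A88]. A polynomial time identification algorithm with arbitrary circuits as hypotheses therefore gives a polynomial time predictor with no additional membership queries.

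By *the cryptographic assumption* we mean that at least one of three problems is intractable: factoring Blum integers, inverting RSA, or testing quadratic residues modulo a composite. We use it only through the following result.

**Theorem 3 ([AK95])** *Under the cryptographic assumption, boolean formulas of size at most $\ell$ on $\ell$ variables have no predictor running in time polynomial in $\ell$ and $1/\varepsilon$.*

## 3 A Lower Bound for Every Finite Basis

All our lower bounds use the fact that a random partition is hard to hit.

**Lemma 4** *Partition a set of size $ms$ uniformly at random into $m$ blocks of size $s$. A fixed nonempty proper subset is a union of blocks with probability at most $m^{1-s}$.*

**Proof:** We may assume the subset has size $js$ with $0<j<m$. By symmetry the probability is $\binom mj/\binom{ms}{js}$. Now use $\binom{ms}{js}\ge\binom mj^s$ and $\binom mj\ge m$. □

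**Theorem 5** *Let $s=s(B)\ge3$. Suppose a possibly randomized algorithm identifies every formula in $\mathrm{ROF}(B)$ with probability at least $1/2$, using at most $q$ membership and equivalence queries. If its hypotheses are read-once formulas over some fixed finite basis, then $q\ge\frac12\lfloor n/s\rfloor^{s-1}-1$ for all large $n$.*

**Proof:** Let $m=\lfloor n/s\rfloor$, and let $g$ be the consensus of the first $ms$ variables. Partition these variables at random into blocks of size $s$. Let the target $f$ be the AND of the consensus functions of the blocks, which is in $\mathrm{ROF}(B)$ by Lemma 2. By Lemma 4, any fixed assignment distinguishes $f$ from $g$ with probability at most $m^{1-s}$.

For large $n$, Lemma 2 shows that no hypothesis $h$ equals $g$. Fix an assignment $c_h$ on which they differ. The teacher returns $c_h$ whenever it is a valid counterexample.

Fix the learner's coins and run it against $g$ for at most $q$ queries. Collect its membership queries and the assignments $c_h$ for its hypotheses, including its output. There are at most $q+1$ of these, and they do not depend on $f$. If $f$ agrees with $g$ on all of them, the run against $f$ is the same and does not identify $f$. The success probability is therefore at most $(q+1)m^{1-s}$. □

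## 4 An Algorithm with Exponent $s+O(1)$

In this section $s=s(B)$, and $f$ is a fixed target formula over $B$. All lca's refer to this formula.

The algorithm guesses that certain small sets of variables can be merged into one. When a guess fails, it finds a further variable below the lca of the set. Sections 4.1 and 4.2 show how to find that variable.

### 4.1 Splitting the difference between justifying assignments

Let $a$ be justifying for $x$ and $a'$ for $y$, where possibly $x=y$. Put $\Delta=\mathrm{diff}(a,a')-\{x,y\}$. Call an assignment *active* if $f$ is not constant on the assignments that agree with it outside $\{x,y\}$. The routine in Figure 1 looks for an active assignment strictly between $a$ and $a'$.

> ***Split***$(a,x,a',y)$
>
> Do the following for each $c\in\{a,a'\}$. To *test* a set $W$, check whether $c\oplus W$ is active, and if so return it.
>
> 1. Test every nonempty $W\subseteq\Delta$ with $|W|\le s$.
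> 2. For every such $W$ and every $z\in\Delta$, form
> $$D=\{u\in\Delta: f(c\oplus z\oplus u)\ne f(c\oplus W\oplus u)\}.$$
> If $|D|\le7k$, test every nonempty subset of $D$.

Figure 1: Subroutine *Split*

**Lemma 6** *If $|\Delta|>7k$, then Split returns an active assignment $c\oplus W$ with $\emptyset\ne W\subsetneq\Delta$. It makes $2^{O(k)}n^{s+1}$ membership queries.*

**Proof:** There are $O(n^{s+1})$ values $f(c\oplus W\oplus u)$, and they determine all the sets $D$. Each of the $O(n^{s+1})$ sets $D$ leads to at most $2^{7k}$ tests of at most four queries each. Since $s\le k$, every tested set is a proper subset of $\Delta$.

Suppose that every test fails. We show that $|\Delta|<6k$.

*Sides.* Call a subformula a *side* if it contains neither $x$ nor $y$ and feeds a gate above $x$ or $y$. Every variable of $\Delta$ lies in a side, since a variable absent from $f$ would succeed in step 1. Flipping variables of a side without changing its value keeps $a$, or $a'$, justifying. By step 1, no side therefore has a move within $\Delta$ from either assignment.

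Consider a side that meets $\Delta$. By Lemmas 1 and 2, its values under $a$ and $a'$ differ. Moreover, flipping any one of its variables $z\in\Delta$ in $a$ switches its value, so it has the same value under $a\oplus z$ and $a'$. If it had a second variable in $\Delta$, there would be a move from $a'$ toward $a\oplus z$. Hence it has exactly one.

For a gate $G$ above $x$ or $y$, let $Y_G$ be the set of variables of $\Delta$ in its sides. These sets partition $\Delta$ and have size less than $k$. Each member of $Y_G$ switches its own input of $G$. Call $G$ *marked* if $Y_G\ne\emptyset$. Let $v=\mathrm{lca}(x,y)$, which is the leaf $x$ if $x=y$.

*Claim.* Let $G\ne v$ be a marked gate above $x$, and let $w$ be its child containing $x$. Suppose $G$ passes $w$ under $a'$. Then

1. $a\oplus Y_G$ is active, and
2. some set $D$ formed with $c=a$ satisfies $\Delta\cap X_w\subseteq D\subseteq\Delta\cap X_G$.

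Since $G\ne v$, all its inputs other than $w$ are sides. Flipping a subset of $Y_G$ in $a$ does not affect whether any other gate above $x$ passes the input from $x$. The result is thus justifying for $x$ exactly when $G$ still passes $w$. This proves (1). By step 1, it also shows that flipping any nonempty subset of $Y_G$ of size at most $s$ makes $G$ block $w$.

Pick $z\in Y_G$, and let $\beta$ be the output of $G$ under $a\oplus z$. Consider two input patterns for $G$, one with the sides as under $a$ and one with the sides as under $a'$. In each, choose the value of $w$ that makes $G$ output $\neg\beta$. Lemma 1 gives a move from the first pattern toward the second. It cannot consist of $w$ alone, because $G$ passes $w$. Its sides therefore correspond to a nonempty $W\subseteq Y_G$ with $|W|\le s$. Under $a\oplus W$ the gate blocks $w$, and so it outputs $\neg\beta$ for both values of $w$.

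Let $D$ be the set formed from $z$ and $W$. If $u\in\Delta\cap X_w$, then $G$ outputs $\beta$ under $a\oplus z\oplus u$ and $\neg\beta$ under $a\oplus W\oplus u$. The gates above $G$ pass this difference, so $u\in D$. If $u\in\Delta-X_G$, then $a\oplus u$ is not justifying for $x$, by step 1. Some gate above $G$ then blocks the path, whatever values $X_G$ receives, so $u\notin D$. This proves the claim.

*Counting marked gates.* Suppose at least three marked gates lie strictly between $x$ and $v$, and let $G_1,G_2,G_3$ be the lowest three in ascending order. Both $G_2$ and $G_3$ pass the input from $x$ under $a'$. Otherwise, flipping a variable of $Y_{G_1}$ would leave $a'$ justifying for $y$, contrary to step 1. By (2) for $G_3$, some $D$ of size less than $3k$ contains $Y_{G_2}$. By (1) for $G_2$, the test of $Y_{G_2}$ succeeds, a contradiction.

So at most two marked gates lie strictly between $x$ and $v$. By symmetry the same holds for $y$, and the subtree of $v$ has at most five marked gates.

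Every gate strictly above $v$ passes the input from $v$ under both $a$ and $a'$. Suppose two of them are marked, and let $G_1,G_2$ be the lowest two in ascending order. By (2) for $G_2$, some $D$ of size less than $7k$ contains $Y_{G_1}$. By (1) the test of $Y_{G_1}$ succeeds, again a contradiction.

There are thus at most six marked gates, and $|\Delta|<6k$. □

### 4.2 Turning a conflict into a descendant

Let $U$ be a set of at most $k$ variables occurring in $f$. Write $f_a^U$ for the function of $U$ obtained by fixing all other variables as in $a$. We say $a$ and $a'$ *conflict* on $U$ if $f_a^U$ and $f_{a'}^U$ are nonconstant and are neither equal nor complementary.

**Lemma 7** *Given $a$ and $a'$ that conflict on $U$, we can find a variable of $\mathrm{diff}(a,a')-U$ that lies below $\mathrm{lca}(U)$, using $2^{O(k)}n^{s+2}$ membership queries.*

**Proof:** If $f_b^U$ is nonconstant, then $b$ conflicts with $a$ or with $a'$. We can find out which with $O(2^k)$ queries, and so replace one of the two by $b$ while keeping a conflict. None of the replacements below adds a variable to $\mathrm{diff}(a,a')-U$.

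First alter $a$ and $a'$ on $U$ so that they are justifying for some $x\in U$ and $y\in U$ respectively. While $|\Delta|>7k$, call *Split*. Alter the returned assignment on $\{x,y\}$ to make it justifying for one of these variables, and use it, with that variable, as a replacement. The set $\mathrm{diff}(a,a')\cup\{x,y\}$ strictly shrinks each time, so there are at most $n$ calls.

Now $E=\mathrm{diff}(a,a')-U$ has at most $7k$ elements. Search exhaustively for a nonempty $W\subsetneq E$ with $f^U_{a\oplus W}$ nonconstant. Use $a\oplus W$ as a replacement, update $E$, and repeat until no such $W$ exists.

Let $v=\mathrm{lca}(U)$. The set $E$ meets $X_v$. Otherwise $v$ would compute the same function of $U$ under $a$ and $a'$, and both $f_a^U$ and $f_{a'}^U$ would be that function or its complement. Hence $W=E-X_v$ is a proper subset of $E$.

The assignment $a\oplus W$ agrees with $a$ on $X_v$, so $v$ computes a nonconstant function of $U$ under it. It agrees with $a'$ outside $X_v$, so the gates above $v$ pass this function. Thus $f^U_{a\oplus W}$ is nonconstant, which forces $W=\emptyset$. Any member of $E$ may be returned. □

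### 4.3 The learning algorithm

The learner stores a set $R$ of variables, with a justifying assignment $a_x$ for each $x\in R$. It also stores a set of *facts* $(x,y;z)$, each asserting correctly that $z$ lies below $\mathrm{lca}(x,y)$. Both sets are initially empty.

The learner repeats the round in Figure 2. A round builds maps from assignments to assignments that are intended to preserve $f$. A *violation* of a map $\rho$ is an assignment $c$ with $f(\rho(c))\ne f(c)$. The round ends as soon as it finds one.

> ***Round***
>
> 1. Let $V=R$, and let $\rho_0$ set all variables outside $R$ to 0. For each $x\in V$, check $a_x$ and $a_x\oplus x$ for a violation of $\rho_0$, and put $b_x=\rho_0(a_x)$.
> 2. For $i=1,2,\dots$, while $|V|\ge2$:
>    - (a) Choose distinct $x,y\in V$ such that $U=\{x,y\}\cup\{z\in V:(x,y;z)\text{ is a fact}\}$ has at most $k$ elements. Compute $g=f^U_{b_x}$.
>    - (b) Define $\rho_i(c)$ by setting $U-\{x\}$ as in $b_x$, and then setting $x$ so that $g$ has the same value as on $c$. Other variables are unchanged.
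>    - (c) For each $u\in V-U$, check $b_u$ and $b_u\oplus u$ for a violation of $\rho_i$, and replace $b_u$ by $\rho_i(b_u)$.
>    - (d) Delete $U-\{x\}$ from $V$.
> 3. Let $\rho_m$ be the last map built. Make an equivalence query with $h=f\circ\rho_m\circ\dots\circ\rho_0$, and halt if it is correct. Otherwise apply the maps in turn to the counterexample until the value of $f$ changes.

Figure 2: One round of the learning algorithm

**Theorem 8** *Let $B$ have fan-in at most $k$ and consensus number $s$. Then $\mathrm{ROF}(B)$ is properly and deterministically identifiable with $2^{O(k)}n^{s+5}$ membership queries and $O(n^3)$ equivalence queries. The running time is $2^{O(k)}n^{s+O(1)}$ when subformulas on at most $k$ inputs are written as truth tables.*

**Proof:** Step 2 maintains the following invariant. Each $b_u$ with $u\in V$ is justifying for $u$. Outside $V$, all these assignments agree with each other and with every output of the composition of the maps built so far.

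Step 1 establishes the invariant. Step 2 preserves it because $\rho_i(b_x)=b_x$ and $\rho_i(b_u\oplus u)=\rho_i(b_u)\oplus u$ for $u\notin U$. The map $\rho_i$ is well defined because $b_x$ is justifying for $x$.

The choice in step 2(a) is always possible. Take a lowest node of $f$ with at least two variables of $V$ below it. It has at most $k$ such variables. Since the facts are true, any two of them will do.

The hypothesis is proper. The value that $\rho_i$ gives to $x$ is $g$ or $\neg g$, and $g$ is a projection of $f$. The second case occurs only if $\neg x$ is also a projection of $f$. In both cases this value is computed from $U$ by a formula in $\mathrm{ROF}(B)$. On the outputs of the full composition, $f$ is a projection on at most one variable, which two queries determine. The hypothesis $h$ is a read-once composition of these formulas.

Every violation yields progress. Suppose $c$ violates $\rho_0$. Changing $c$ into $\rho_0(c)$ one variable at a time gives a justifying assignment for a variable outside $R$, which we add to $R$.

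Suppose instead that $c$ violates $\rho_i$ for $i\ge1$, and consider $V,U,x,y,b_x$ as they were when $\rho_i$ was built. The function $f_c^U$ distinguishes two settings of $U$ on which the nonconstant function $g$ agrees. So $c$ and $b_x$ conflict on $U$. They agree outside $V$, and $\mathrm{lca}(U)=\mathrm{lca}(x,y)$. Lemma 7 gives $z\in V-U$ below this node, and $(x,y;z)$ is a new fact.

There are therefore $O(n^3)$ rounds. Each makes at most one equivalence query, at most one use of Lemma 7, and $O(n^2+2^kn)$ other membership queries. The query bounds follow, and the remaining computation adds only a fixed polynomial factor in $n$ and $2^k$. □

Together, Theorems 5 and 8 answer the question of [BHH95] for proper learning over every family of bases.

**Corollary 9** *A family of finite bases admits proper identification with a number of queries bounded by one polynomial in $n$ and $2^k$ if and only if its consensus numbers are bounded.*

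## 5 Negative Results for Arbitrary Hypotheses

### 5.1 Hiding a formula among consensus gates

An *encoding* is a uniformly polynomial time map $e:\{0,1\}^\ell\to\{0,1\}^r$ such that $e(z)$ includes the bits of $z$ among its coordinates. Suppose each variable of a read-once formula $P$ is labeled by one of the $r$ coordinates, with repeated labels allowed. For $w\in\{0,1\}^r$, let $w^*$ give each variable the value of its label in $w$.

We say that $P$ *$t$-simulates* a function $\varphi$ if, for every $w$,

1. $P(w^*)=1$ exactly when $w=e(z)$ for some $z$ with $\varphi(z)=1$, and
2. if $P(w^*)=1$, then $P(w^*\oplus W)=0$ whenever $1\le|W|\le t$.

**Lemma 10** *Fix $t\ge1$, and suppose $\mathrm{ROF}(B)$ contains AND and $\mathrm{CONS}_{t+1}$. Suppose that, for some encoding, every boolean formula of size at most $\ell$ on $\ell$ variables is $t$-simulated by a formula in $\mathrm{ROF}(B)$ with $\mathrm{poly}(\ell)$ variables. Under the cryptographic assumption, no polynomial time predictor for $\mathrm{ROF}(B)$ makes $O(n^{t-\delta})$ membership queries, for any $\delta>0$.*

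**Proof:** Let $\varphi$ be an unknown formula, simulated by $P$, and put $s=t+1$. Let $Q$ be the AND of $s$ disjoint copies of $P$. Then
$$Q(w^*\oplus W)=0\qquad\text{for all } w \text{ and all } W \text{ with }1\le|W|\le t.\tag{$*$}$$
Indeed, if $P(w^*)=1$, a copy touched by $W$ outputs 0. If $P(w^*)=0$, an untouched copy outputs 0.

Let $M\ge3$ be a known polynomial bound on the number of variables of $Q$. Let $N\ge M^s$ be a multiple of $s$, to be chosen below. Create groups $X_1,\dots,X_r$ of $N$ variables each, so that $n=rN$.

For each $i$, identify the variables of $Q$ labeled $i$ with distinct random members of $X_i$. The number of unused members of $X_i$ is a multiple of $s$. Partition them at random into blocks of size $s$. Let $F$ be the AND of $Q$ and the consensus functions of all the blocks. Then $F\in\mathrm{ROF}(B)$.

For $w\in\{0,1\}^r$, let $w^+$ set every variable of $X_i$ to $w_i$. Call such assignments *regular*. We have $F(w^+)=P(w^*)$.

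Now fix an assignment $a$ that is not regular. Write $a=w^+\oplus W$, where $W\ne\emptyset$ and $|W\cap X_i|\le N/2$ for every $i$. We bound the probability that $F(a)=1$ in two cases.

- Suppose the placement of $Q$ leaves a variable of $W\cap X_i$ unused. More than $N/2$ variables of $X_i$ are unused, so $W$ contains a nonempty proper subset of them. For $F(a)=1$, this subset must be a union of blocks. By Lemma 4, this has conditional probability at most $(2s/N)^t$.
- Suppose all of $W$ is used by $Q$. By $(*)$, $F(a)=1$ requires $|W|\ge s$. A fixed set of at least $s$ variables is entirely used with probability at most $(M/N)^s\le N^{-t}$.

Thus $\Pr[F(a)=1]=O(N^{-t})$.

Suppose $\mathcal A$ is a predictor of the forbidden kind. We use it to predict $\varphi$. Each example $z$, including the one to be predicted, is presented as $e(z)^+$. A regular query $w^+$ is answered with $\varphi(z)$ if $w=e(z)$ for some $z$, and with 0 otherwise. Every other query is answered with 0. We stop $\mathcal A$ if it exceeds its time or query bound.

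This simulation does not depend on the random choices in $F$. The probability that any answer disagrees with $F$ is therefore at most
$$(rN)^{t-\delta}\,\mathrm{poly}(1/\varepsilon)\cdot O(N^{-t}),$$
which is at most $\varepsilon$ for a suitable $N$ polynomial in $\ell$ and $1/\varepsilon$. If no answer disagrees, the simulation coincides with a true run of $\mathcal A$ on $F$. We thus predict $\varphi$ in polynomial time with error at most $2\varepsilon$, contradicting Theorem 3. □

### 5.2 A hard gate with small consensus number

Let the variables of a read-once formula $P$ be labeled by boolean functions on a set $Z$. For $z\in Z$, let $z^*$ give each variable the value of its label at $z$. Call $P$ *$t$-brittle* for $\psi:Z\to\{0,1\}$ if, for all $z$,
$$P(z^*)=\psi(z)\qquad\text{and}\qquad P(z^*\oplus W)=\neg\psi(z)\ \text{ whenever }1\le|W|\le t.$$
A single variable is $t$-brittle for its own label.

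**Lemma 11** *Let $P$ be $t$-brittle for $\psi$. Replace each variable by a fresh copy of a formula that is $t$-brittle for that variable's label. The result is $t$-brittle for $\psi$.*

**Proof:** Under $z^*$, each copy outputs the value of the label it replaces. Flipping between 1 and $t$ variables switches exactly the copies that are touched, and there are between 1 and $t$ of these. □

For $s\ge3$ we define a gate $\gamma_s$ with two groups of $2s+4$ inputs each. For bits $p,q$, the *center* $c_{pq}$ sets the first group to $p$ and the second to $q$. Using Hamming distance, put
$$\gamma_s(a)=\begin{cases}\mathrm{NAND}(p,q)&\text{if $a$ is at distance $0$ or $s$ from }c_{pq},\\ \mathrm{AND}(p,q)&\text{if $a$ is at distance $1,\dots,s-1$ from }c_{pq},\\ \text{the parity of }a&\text{if $a$ is at distance more than $s$ from every center.}\end{cases}$$
Distinct centers are at distance at least $2s+4$, so $\gamma_s$ is well defined. With its groups labeled $p$ and $q$, it is $(s-1)$-brittle for $\mathrm{NAND}(p,q)$.

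**Lemma 12** *The consensus number of $\gamma_s$ is at most $s$.*

**Proof:** Suppose a subcube of dimension $d\ge s+1$ gives a consensus projection. Then $\gamma_s$ is constant on the set $I$ obtained by deleting two opposite corners of the subcube. Since $d\ge4$, the set $I$ is connected by single flips.

Adjacent points have different parities, so every edge within $I$ has an endpoint within distance $s$ of a center. Hence every point of $I$ is within distance $s+1$ of a center. Centers are more than $2s+3$ apart and $I$ is connected, so one center $c$ serves for all of $I$.

On the subcube, the distance from $c$ takes $d+1$ consecutive values. Each of the $d-1$ intermediate values is taken at least $d$ times, and is therefore taken on $I$. So $I$ realizes at least $s$ consecutive distances in $\{1,\dots,s+1\}$. These include both $s-1$ and $s$, at which $\gamma_s$ has different values. This is a contradiction. □

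**Theorem 13** *Let $B$ be any finite basis with $s=s(B)\ge3$, and let $B'=B\cup\{\gamma_s\}$. Then $s(B')=s$. Under the cryptographic assumption, no polynomial time predictor for $\mathrm{ROF}(B')$ makes $O(n^{s-1-\delta})$ membership queries, for any $\delta>0$.*

**Proof:** The first claim follows from Lemma 12. A formula $\varphi$ of size at most $\ell$ has an equivalent formula of depth $O(\log\ell)$ [S71], which we may write with variables and binary NAND gates only. Replace each NAND by $\gamma_s$, fed by $2s+4$ fresh copies of each of its two subformulas.

By Lemma 11 the result is $(s-1)$-brittle for $\varphi$. It has $(4s+8)^{O(\log\ell)}=\mathrm{poly}(\ell)$ variables, and it $(s-1)$-simulates $\varphi$ under the identity encoding. Lemmas 2 and 10 complete the proof. □

Theorem 8 learns this same class properly with $O(n^{s+5})$ queries. The added gate cannot in general be omitted, since formulas over $\{\mathrm{CONS}_s\}$ are learnable with $O(n^6)$ queries when hypotheses may use arbitrary symmetric gates [BHH95, Theorem 39].

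### 5.3 The fan-in $k$ basis

The gate $\gamma_s$ gives an exponent of about $k/4$ for $B_k$. We improve this by feeding each gate many different functions, each only slightly simpler than its output.

**Lemma 14** *Let $\psi,\chi_1,\dots,\chi_k$ be functions on $Z$, and put $E(z)=(\chi_1(z),\dots,\chi_k(z))$. Suppose distinct vectors $E(z),E(z')$ are always at distance more than $t$. Suppose also that the distance is more than $2t$ whenever $\psi(z)\ne\psi(z')$. Then some single gate with inputs labeled $\chi_1,\dots,\chi_k$ is $t$-brittle for $\psi$.*

**Proof:** Give the gate the value $\psi(z)$ at $E(z)$, and the value $\neg\psi(z)$ at distances $1,\dots,t$ from $E(z)$. The hypotheses ensure that no point receives both values. □

**Lemma 15** *For every $0<\eta<3/8$ there is an $m$ such that the following holds for all large $k$, with $t=\lfloor(3/8-\eta)k\rfloor$. Every $\psi:\{0,1\}^d\to\{0,1\}$ with $d\le2m$ has a $t$-brittle formula over $B_k$ in which each label depends on at most $m$ coordinates.*

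**Proof:** Let $m=\lceil7/\eta\rceil$ and $\theta=\frac38(1-\eta)$. We use induction on $d$ and, for fixed $d$, on the number of ones of $\psi$. If $d\le m$, a single variable suffices.

Let $d>m$. We construct a random function $\chi$ that always either ignores a coordinate or has fewer ones than $\psi$. The probability that $\chi(z)\ne\chi(z')$ will be at least $2\theta$ if $\psi(z)\ne\psi(z')$. For all other pairs it will be either 0 or at least $\theta$.

Suppose first that $\psi$ has $K\ge4$ ones. Partition them at random into four parts whose sizes differ by at most one. Obtain $\chi$ from $\psi$ by changing one randomly chosen part to zeros. A one and a zero of $\psi$ are separated with probability $3/4$, and two zeros are never separated. Two ones share a part with probability at most $(\lceil K/4\rceil-1)/(K-1)\le1/4$. They are therefore separated with probability at least $\frac34\cdot\frac12=\frac38$.

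Suppose next that $\psi$ has at most three ones. Choose a random coordinate, and make $\chi$ constant on each edge of the cube in that direction. An edge containing a one of $\psi$ gets the value 1. Every other edge independently gets the value 1 with probability $1/4$.

Two ones are never separated. A given zero shares its edge with a one for at most three directions. A one and a zero are thus separated with probability at least $\frac34(1-3/d)\ge2\theta$. Two distinct zeros receive independent random values for all but at most seven directions. They are thus separated with probability at least $\frac38(1-7/d)\ge\theta$.

In either case, list $k$ possible outcomes $\chi_1,\dots,\chi_k$, each occurring a number of times within 1 of $k$ times its probability. The distance between $E(z)$ and $E(z')$ is then within $2^{2^{2m}}$ of $k$ times their separation probability. It is zero when that probability is zero. Since $\theta>3/8-\eta$, Lemma 14 applies for large $k$. Each $\chi_j$ has a suitable formula by induction, and Lemma 11 combines them. □

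**Theorem 16** *Under the cryptographic assumption, for every $\eta>0$ and every sufficiently large fixed $k$, no polynomial time predictor for $\mathrm{ROF}(B_k)$ makes $O(n^{(3/8-\eta)k})$ membership queries. In particular, no identification algorithm for these classes runs in time polynomial in $n$ and $2^k$, even with arbitrary circuits as hypotheses.*

**Proof:** We may assume $\eta<3/8$. Take $m$ and $t$ from Lemma 15 with $\eta/2$ in place of $\eta$, and assume $\ell\ge m$. Let $e(z)$ have one coordinate for each function of $z$ that depends on at most $m$ variables. There are $\mathrm{poly}(\ell)$ such functions. On each set of $m$ variables, this is the long code of [BGS98].

Write the unknown formula $\varphi$ with fan-in two and depth $O(\log\ell)$. Let $C$ bound the number of variables in the finitely many formulas given by Lemma 15. We claim that every function of at most $m$ nodes of height at most $h$ in $\varphi$ has a $t$-brittle formula with at most $C^h$ variables, labeled by coordinates of $e$.

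For $h=0$, a single variable suffices. A function of $m$ nodes of height at most $h+1$ is a function of at most $2m$ nodes of height at most $h$, so Lemmas 15 and 11 give the induction step. In particular, $\varphi$ has a $t$-brittle formula $P_0$ with $\mathrm{poly}(\ell)$ variables.

It remains to reject strings that are not encodings. Let $L=2^{2^m}$. For each set $T$ of $m$ variables, create a *check gate* on fresh variables, with $\lfloor k/L\rfloor$ inputs labeled by each of the $L$ functions of $T$. It accepts exactly the $2^m$ patterns that arise from assignments to $T$. Two such assignments are distinguished by half of the functions. Accepted patterns are therefore at distance at least $(k-L)/2$, which exceeds $t$ for large $k$.

Let $P$ be the AND of $P_0$ and all the check gates. The checks share the coordinates for the individual bits of $z$, so they all accept $w^*$ exactly when $w=e(z)$ for some $z$. In that case $P_0(w^*)=\varphi(z)$. If $P(w^*)=1$ and between 1 and $t$ variables are flipped, every factor that is touched becomes 0. Thus $P$ $t$-simulates $\varphi$.

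Now apply Lemma 10 with $\delta=1$, noting that $t+1\le k$ and $t-1\ge(3/8-\eta)k$ for large $k$. An algorithm polynomial in $n$ and $2^k$ would make $O(n^c)$ membership queries for every fixed $k$, with $c$ independent of $k$, so the last assertion follows. □

## 6 Conclusions

The consensus number determines the exponent of proper learning over every finite basis to within an additive constant. Under the cryptographic assumption, arbitrary hypotheses cannot improve this dependence in the worst case.

Three questions remain. The first is the exact exponent for a given basis, which for $s\ge3$ we place only between $s-1$ and $s+5$. When $s$ is close to $k$, the bound $O(n^{k+2})$ of [BHH95] is still the better one. The second is the exponent for $B_k$ with arbitrary hypotheses and polynomial time, where our conditional lower bound is $(3/8-o(1))k$ and the upper bound is $k+2$. The third is whether the factor $2^{O(k)}$ in Theorem 8 can be replaced by the cost of learning a single gate. That would extend the theorem to infinite bases of bounded consensus number.
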